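# Blind Minimality from a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rewards of a decision process depend on its history, a standard way to solve it is to compile enough of that history into the states of a Markov decision process (MDP). Thiébaux, Gretton, Slaney, Price, and Kabanza (2006) do this by progressing formulae of the temporal logic \$FLTL. Their main theorem says that the result is an equivalent MDP which is *blind minimal*. This paper gives a short, self-contained proof. Existing arguments establish the soundness and the completeness of progression separately. We obtain both from one observation: progressing to $\bot$ obeys the same five clauses as being false. The rest of the proof needs no further reasoning about the temporal operators. As a by-product, a small change to the reward test makes the translation correct for every reward-normal specification, without backtracking.

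# 1. Introduction

## 1.1 The Problem

Suppose that a robot is paid for its first delivery only. Its current state does not determine its reward, so it faces a decision process with *non-Markovian rewards* (NMRDP). To apply MDP solution methods, we expand the states with information about the past, here one bit (Bacchus, Boutilier, & Grove, 1996). The expansion must remember enough to give the right rewards, and should remember as little else as possible.

Thiébaux et al. (2006), henceforth *the source*, specify rewards in \$FLTL and label each expanded state with what remains of the specification. Their Theorem 4 states that this translation gives the right rewards, and that it separates two histories ending in the same state only if their present rewards differ or some continuation, feasible or not, would be rewarded differently. Our aim is a simpler proof of this theorem, including everything on which it depends.

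## 1.2 Existing Approaches

The difficulty is that rewards are defined by truth on infinite sequences, whereas the algorithm only asks whether a formula has become the symbol $\bot$. The source connects the two in stages. A first structural induction shows that one step of progression preserves truth, as in the work of Bacchus and Kabanza (1998). A second shows that a false formula eventually becomes $\bot$. Its 'until' case contains a third induction, in which the sequence and the rewarded behaviour are both shifted.

The resulting equivalence is also known in automata theory. Esparza and Křetínský (2014, Lemma 11) state its dual, and Esparza, Křetínský, and Sickert (2018, Lemma 4.1) state both forms. There too it follows a separately proved lemma on the preservation of truth. Another route goes through informative prefixes (Kupferman & Vardi, 2001) or truncated paths (Eisner et al., 2003). A recent account uses three lemmas, for monotonicity, soundness and completeness (Weinhuber, Prokop, De Giacomo, & Vardi, 2026, Lemmas 1–3). For our problem, one would then still have to relate the finite semantics to progression.

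## 1.3 A New Proof

We fix the stage at which progression *ends* and vary the stage at which it *starts*. The condition for the result to be $\bot$ can then be written down exactly for each connective, without mentioning truth. When the end is allowed to recede, these conditions become the clauses defining falsity. Soundness and completeness follow together, and preservation of truth is no longer a prerequisite.

We then use this equivalence twice. Withholding a single reward shows that the algorithm pays exactly when it should. Replacing the whole future shows that a progressed formula represents exactly the rewards still to come. Together, these facts turn the rule for identifying expanded states into the definition of blind minimality.

## 1.4 Organisation of the Paper

Section 2 fixes the setting. Section 3 presents the translation and the results, with Theorems 1–4 numbered as in the source. Section 4 discusses related work. Appendix A contains the proofs, which rely on no outside result. The main theorem needs only Lemma 1 and Theorems 1 and 2.

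# 2. Background

The numbered definitions in this paper are those of the source, in lighter notation.

## 2.1 MDPs, NMRDPs, Equivalence

Let $S$ be a finite set of states, each a set of propositions. We use $S^*$, $S^+$ and $S^\omega$ for the finite, nonempty finite and infinite state sequences, and $\varepsilon$ for the empty sequence. The prefix $\Gamma_0\cdots\Gamma_i$ of a sequence $\Gamma$ is written $\Gamma(i)$.

An NMRDP $D=\langle S,s_0,A,\Pr,R\rangle$ has an initial state $s_0$, a nonempty finite set $A(s)$ of actions at each state, transition probabilities $\Pr(s,a,t)$, and a reward function $R:S^+\to\mathbb R$. In an MDP, the reward is a function of the current state alone.

We call $t$ a *successor* of $s$ if $\Pr(s,a,t)>0$ for some $a\in A(s)$. A sequence is *feasible* if each of its steps goes to a successor. A *history* is a finite feasible sequence starting at the initial state. Every history extends to an infinite feasible sequence.

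**Definition 1** *An MDP $D'=\langle S',s'_0,A',\Pr',R'\rangle$, whose states are called* e-states, *is* equivalent *to $D$ if there is a map $\tau:S'\to S$ such that:*

1. *$\tau(s'_0)=s_0$.*
2. *$A'(e)=A(\tau(e))$ for every e-state $e$.*
3. *For every $e$ and every successor $t$ of $\tau(e)$, exactly one $e'$ with $\tau(e')=t$ satisfies $\Pr'(e,a,e')=\Pr(\tau(e),a,t)$ for all $a\in A'(e)$.*
4. *If $\tau$ maps a history of $D'$ ending in $e$ to the history $\gamma$ of $D$, then $R'(e)=R(\gamma)$.*

The transitions in item 3 account for all the probability leaving $e$. Each history $\gamma$ of $D$ therefore leads to a unique e-state $e(\gamma)$, and every reachable e-state has this form.

## 2.2 Language and Semantics

The *literals* of \$FLTL are $\top$, $\bot$, the propositions and their negations, and a constant $\$$ saying that a reward is paid now. Formulae are built from literals with $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until).

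A *letter* is a pair $(b,s)$ of a boolean *flag* and a state. The flag gives the truth value of $\$$, and the state gives those of the propositions. A *word* $w=w_0w_1\cdots$ is an infinite sequence of letters. We define satisfaction by saying when it fails, with $\ell$ ranging over literals:

$$
\begin{array}{lcl}
(w,i)\not\models \ell &\text{iff}& \ell \text{ is false of } w_i\\
(w,i)\not\models g\wedge h &\text{iff}& (w,i)\not\models g \text{ or } (w,i)\not\models h\\
(w,i)\not\models g\vee h &\text{iff}& (w,i)\not\models g \text{ and } (w,i)\not\models h\\
(w,i)\not\models \bigcirc g &\text{iff}& (w,i+1)\not\models g\\
(w,i)\not\models g\,\mathsf U\,h &\text{iff}& \text{for some } k\ge i,\ (w,k)\not\models g \text{ and } (w,j)\not\models h \text{ for } j=i,\dots,k.
\end{array}
$$

We write $w\models f$, and call $w$ a *model* of $f$, if $(w,0)\models f$.

A *behaviour* is a set $B\subseteq S^+$. For $\Gamma\in S^\omega$, let $\Gamma^B$ be the word with states $\Gamma$ whose flag at $i$ is true iff $\Gamma(i)\in B$. The source's relation $\Gamma\models_B f$ is our $\Gamma^B\models f$. Since the prefixes of $\Gamma$ are distinct, every word has the form $\Gamma^B$.

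**Definition 2** *The behaviour represented by $f$ is*
$$B_f=\bigcap\{B\mid \Gamma^B\models f\text{ for all }\Gamma\in S^\omega\}.$$

## 2.3 Reward Normality

A word with states $\Gamma$ *covers* $B$ if its flag at $i$ is true whenever $\Gamma(i)\in B$. Such a word pays every reward that $B$ calls for, and possibly more.

**Definition 3** *A formula $f$ is* reward-normal *if its models are exactly the words covering $B_f$.*

For instance, $\neg p\,\mathsf U\,(p\wedge\$)$ is reward-normal and rewards the first occurrence of $p$. The source admits only reward-normal formulae in reward specifications (see its Section 3.4).

# 3. Progression: A Fixed-Horizon Approach

## 3.1 \$FLTL Formula Progression

Progression consumes a letter $x=(b,s)$ and returns the obligation left for the rest of the word. The algorithm pays a reward when withholding it would produce $\bot$.

**Algorithm 1** \$FLTL Progression (Thiébaux et al., 2006)

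$$
\begin{array}{lcl}
\mathrm{Prog}(x,\ell)&=&\top \text{ if }\ell\text{ is true of }x,\text{ and }\bot\text{ otherwise}\\
\mathrm{Prog}(x,g\wedge h)&=&\mathrm{Prog}(x,g)\wedge\mathrm{Prog}(x,h)\\
\mathrm{Prog}(x,g\vee h)&=&\mathrm{Prog}(x,g)\vee\mathrm{Prog}(x,h)\\
\mathrm{Prog}(x,\bigcirc g)&=&g\\
\mathrm{Prog}(x,g\,\mathsf U\,h)&=&\mathrm{Prog}(x,h)\vee(\mathrm{Prog}(x,g)\wedge (g\,\mathsf U\,h))\\[4pt]
\mathrm{Rew}(s,f)&=&\text{true iff }\mathrm{Prog}((\mathrm{false},s),f)=\bot\\
\$\mathrm{Prog}(s,f)&=&\mathrm{Prog}((\mathrm{Rew}(s,f),s),f)
\end{array}
$$

As in the source, formulae are kept simplified by the laws $f\wedge\bot=\bot$, $f\wedge\top=f$, $f\vee\bot=f$, $f\vee\top=\top$ and their mirror images. Equality with $\bot$ is syntactic, so that $\bigcirc\bot\ne\bot$. We have

$$
g\wedge h=\bot\ \text{ iff }\ g=\bot\text{ or }h=\bot,
\qquad
g\vee h=\bot\ \text{ iff }\ g=h=\bot. \tag{1}
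$$

Since Prog fixes $\top$ and $\bot$, its clauses for $\wedge$ and $\vee$ remain valid when a constant argument is simplified away.

Given a word $w$ and $i\le n$, let $f[i,n]$ be the result of progressing $f$ through $w_i,\dots,w_{n-1}$. In particular, $f[i,i]=f$. We say that $f$ *survives* $w$ if no $f[0,n]$ is $\bot$. If the finite string of letters $u$ takes $f$ to $f'$, then, because $\bot$ progresses to itself, for every word $v$,

$$
f\text{ survives }uv\quad\text{iff}\quad f'\text{ survives }v. \tag{2}
$$

**Lemma 1** *For every formula $f$ and word $w$, $w\models f$ iff $f$ survives $w$.*

**Proof:** See Appendix A. □

The source's Property 1, that one step of progression preserves truth, is now the case of (2) in which $u$ is a single letter.

Part (a) of the next result is the source's Theorem 1. Part (b) is needed for blind minimality, and concerns all continuations, including those along which the algorithm is never run.

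**Theorem 1** *Let $f$ be reward-normal and $\Gamma\in S^\omega$. Put $f_0=f$ and $f_{i+1}=\$\mathrm{Prog}(\Gamma_i,f_i)$. If no $f_i$ is $\bot$, then for every $i$:*

*(a) $\mathrm{Rew}(\Gamma_i,f_i)$ is true iff $\Gamma(i)\in B_f$;*

*(b) $B_{f_{i+1}}=\{\delta\in S^+\mid\Gamma(i)\delta\in B_f\}$.*

**Proof:** See Appendix A. □

## 3.2 Reward Functions

A *specification* $\phi$ is a finite multiset of pairs $(f:r)$ with $r\in\mathbb R$. It is reward-normal if all its formulae are. Below, $\mathbf 1[\cdot]$ is 1 if the condition holds and 0 otherwise.

**Definition 4** *The reward function represented by $\phi$ is*
$$R_\phi(\gamma)=\sum_{(f:r)\in\phi}r\,\mathbf 1[\gamma\in B_f].$$

We write $\mathrm{RProg}(s,\phi)$ for the result of replacing each formula $f$ of $\phi$ by $\$\mathrm{Prog}(s,f)$. The reward that the algorithm pays at $s$ is
$$R'(s,\phi)=\sum_{(f:r)\in\phi}r\,\mathbf 1[\mathrm{Rew}(s,f)].$$

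**Theorem 2** *Let $\phi_0$ be reward-normal and $\Gamma\in S^\omega$. Put $\phi_{i+1}=\mathrm{RProg}(\Gamma_i,\phi_i)$. If no formula of any $\phi_i$ is $\bot$, then for all $i$ and all $\delta\in S^+$,*
$$R'(\Gamma_i,\phi_i)=R_{\phi_0}(\Gamma(i))\qquad\text{and}\qquad R_{\phi_{i+1}}(\delta)=R_{\phi_0}(\Gamma(i)\delta).$$

**Proof:** Apply Theorem 1 to each formula, multiply by its reward, and add. □

## 3.3 Translation Into MDP

**Definition 5** *Let $D$ be an NMRDP with $R=R_{\phi_0}$. Its* translation *$D'$ consists of the pairs $\langle s,\phi\rangle$ reachable from the initial pair $\langle s_0,\phi_0\rangle$ under these rules:*

1. *The actions at $\langle s,\phi\rangle$ are those of $A(s)$, and the reward is $R'(s,\phi)$.*
2. *Action $a$ leads from $\langle s,\phi\rangle$ to $\langle t,\mathrm{RProg}(s,\phi)\rangle$ with probability $\Pr(s,a,t)$.*

*Two pairs count as one e-state when they have the same state $s$, the same reward, and progressions through $s$ which represent the same reward function.*

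The last clause is the semantic identification made in Section 3.7 of the source. Our proof includes the check that it is compatible with the transitions.

## 3.4 Blind Minimality

For a history $\gamma$, define
$$\rho_\gamma(\delta)=R(\gamma\delta)\qquad(\delta\in S^*).$$
This function records the present reward, at $\delta=\varepsilon$, and all future rewards. Let $\mu_\gamma$ be its restriction to those $\delta$ for which $\gamma\delta$ is feasible. These are the source's $\rho$ and $\mu$ for the e-state $e(\gamma)$, except that we neither repeat the current state in the argument nor pad with zeros.

An equivalent MDP is *minimal* if no equivalent MDP has fewer e-states. Minimality is governed by $\mu$.

**Theorem 3** *An equivalent MDP is minimal iff all its e-states are reachable and $e(\gamma)=e(\gamma')$ whenever the histories $\gamma,\gamma'$ end in the same state and $\mu_\gamma=\mu_{\gamma'}$.*

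**Proof:** See Appendix A. □

A translation which does not look ahead cannot tell which continuations are feasible. The appropriate standard for it uses $\rho$ instead.

**Definition 6** *An equivalent MDP is* blind minimal *if all its e-states are reachable and $e(\gamma)=e(\gamma')$ whenever the histories $\gamma,\gamma'$ end in the same state and $\rho_\gamma=\rho_{\gamma'}$.*

We can now state the main theorem.

**Theorem 4** *Let $D$ be an NMRDP whose rewards are given by a reward-normal specification $\phi_0$, no formula of which progresses to $\bot$ along a history. Then the translation $D'$ is a blind minimal equivalent MDP for $D$.*

**Proof:** See Appendix A. □

The hypotheses spell out the standing assumptions of the source, which requires normality and treats progression to $\bot$ as an error (its Sections 3.4, 3.5 and 3.9). The proviso about $\bot$ cannot be dropped. The formula $\$\vee\bigcirc\bigcirc\bigcirc\bot$ is equivalent to $\$$, hence reward-normal, yet Algorithm 1 fails to reward the initial state. Nor would it suffice to check one representative of each e-state. In a process with a single state, the first two pairs generated by this formula are identified before $\bot$ appears.

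## 3.5 Removing the Proviso

Section 3.5 of the source suggests that handling every reward-normal formula would require backtracking. Lemma 1 points to a cheaper remedy. To find out whether a reward is due, we withhold it and pay at every later stage. Normality makes the later states irrelevant, so we may keep them constant, and the temporal operators then disappear.

Let $g^\circ$ be the propositional formula obtained from $g$ by deleting every $\bigcirc$, replacing every $\mathsf U$ by $\vee$, and replacing every $\$$ by $\top$. Define
$$\mathrm{Rew}^\circ(s,f)=\text{true}\quad\text{iff}\quad \mathrm{Prog}((\mathrm{false},s),f)^\circ\text{ is false in }s.$$
With shared subformulae, this test takes time linear in the size of $f$. On the example above, it evaluates $(\bigcirc\bigcirc\bot)^\circ=\bot$ and correctly pays at once.

**Theorem 5** *If $\mathrm{Rew}^\circ$ replaces $\mathrm{Rew}$ throughout, then repeated application of $\$\mathrm{Prog}$ never takes a reward-normal formula to $\bot$, and the conclusions of Theorems 1, 2 and 4 hold for all reward-normal formulae and specifications.*

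**Proof:** See Appendix A. □

## 3.6 Discussion

The main saving is in Lemma 1. The source's two structural inductions become one comparison between two lists of clauses. What remains of its inner induction is the unrolling of a finite boolean expression, which involves neither truth nor the induction hypothesis. Putting the flags into the letters also removes the need to shift behaviours along with sequences.

The proof also supplies steps that the source leaves to the reader. These are the deduction of Theorem 1(a) from the properties of progression, the fact recorded in Theorem 1(b), and the checks that the translation is well defined and finite.

# 4. Conclusion and Related Work

We have derived the correctness and blind minimality of the \$FLTL translation from a single induction on formulae. The translation and Theorems 1(a), 3 and 4, with the first equation of Theorem 2, are due to Thiébaux et al. (2006), building on Thiébaux, Kabanza, and Slaney (2002). The logic is studied further by Slaney (2005). We have seen only the abstract of that paper and claim no priority over it.

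The statement of Lemma 1 is known, as explained in Section 1.2. Unrolling 'until' and passing to a common late stage are also familiar steps in that literature. The five conditions in our proof are essentially those for an informative bad prefix (Kupferman & Vardi, 2001), or for failure in the weak semantics of Eisner et al. (2003). Our contribution is to read them directly off progression as equivalences, so that no separate soundness proof or auxiliary semantics is needed, and to derive the reward theorems from that one fact.

Identifying histories by their futures is the idea of the Myhill–Nerode theorem (Nerode, 1958). Our proof of Theorem 3 is the source's use of that idea, shortened to a count. Brafman, De Giacomo, and Patrizi (2017) study minimality through finite automata, for a different reward language and translation.

In runtime verification, progression is made exact by treating formulae semantically (Amjad, van Glabbeek, & O'Connor, 2024) or by adding satisfiability checks (Winkler, Klassen, McIlraith, & Montali, 2026). Theorem 5 shows that for reward-normal formulae, evaluation on one constant word can take the place of such a check.

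# Appendix A. Proofs of Theorems

**Lemma 1** *(A formula is true of a word iff it survives that word.)*

**Proof:** Fix $w$. For $i<n$ we have:

$$
\begin{array}{lcl}
\ell[i,n]=\bot &\text{iff}& \ell\text{ is false of }w_i\\
(g\wedge h)[i,n]=\bot &\text{iff}& g[i,n]=\bot\text{ or }h[i,n]=\bot\\
(g\vee h)[i,n]=\bot &\text{iff}& g[i,n]=\bot\text{ and }h[i,n]=\bot\\
(\bigcirc g)[i,n]=\bot &\text{iff}& g[i+1,n]=\bot\\
(g\,\mathsf U\,h)[i,n]=\bot &\text{iff}& \text{for some }k\text{ with } i\le k<n,\ \ g[k,n]=h[i,n]=\cdots=h[k,n]=\bot.
\end{array}
$$

The first four lines follow at once from Algorithm 1 and (1). For the fifth, put $G_k=g[k,n]$ and $H_k=h[k,n]$. Algorithm 1 gives
$$
(g\,\mathsf U\,h)[i,n]=H_i\vee\Bigl(G_i\wedge\bigl(H_{i+1}\vee(G_{i+1}\wedge\cdots(H_{n-1}\vee(G_{n-1}\wedge(g\,\mathsf U\,h)))\cdots)\bigr)\Bigr).
$$
Read this from the left using (1). Since the innermost formula $g\,\mathsf U\,h$ is not $\bot$, the whole is $\bot$ exactly when some $G_k$ is $\bot$ together with all of $H_i,\dots,H_k$.

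Say that $f$ *dies from* $i$ if $f[i,n]=\bot$ for some $n$. The equation then holds for all larger $n$, so any finite number of deaths can be witnessed by a single $n$, as large as we please. Quantifying over $n$ in the five lines therefore shows that "$f$ dies from $i$" obeys the five clauses of Section 2.2 defining "$(w,i)\not\models f$". By induction on $f$, the two relations coincide. Take $i=0$. □

**Theorem 1** *(Progression pays the right rewards and represents the remaining ones.)*

**Proof:** By Lemma 1 and normality,
$$
f\text{ survives a word}\quad\text{iff}\quad\text{that word covers }B_f. \tag{3}
$$
Let $w$ be the word with letters $w_i=(\mathrm{Rew}(\Gamma_i,f_i),\Gamma_i)$, so that $f_i=f[0,i]$. By hypothesis $f$ survives $w$. Hence $w$ covers $B_f$.

(a) If $\Gamma(i)\in B_f$, then the flag $\mathrm{Rew}(\Gamma_i,f_i)$ is true because $w$ covers $B_f$. If $\Gamma(i)\notin B_f$, set the flag at $i$ to false. The resulting word still covers $B_f$, so $f$ survives it. Its first $i+1$ letters take $f$ to $\mathrm{Prog}((\mathrm{false},\Gamma_i),f_i)$. This formula is therefore not $\bot$, which means that $\mathrm{Rew}(\Gamma_i,f_i)$ is false.

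(b) Let $u=w_0\cdots w_i$ and $C=\{\delta\in S^+\mid\Gamma(i)\delta\in B_f\}$. For every word $v$,
$$
v\models f_{i+1}
\iff f\text{ survives }uv
\iff uv\text{ covers }B_f
\iff v\text{ covers }C.
$$
The first step is Lemma 1 with (2), and the second is (3). The third holds because $u$, being a prefix of $w$, pays every reward due up to stage $i$. Consequently, $\Delta^B\models f_{i+1}$ for all $\Delta\in S^\omega$ iff $C\subseteq B$. Definition 2 gives $B_{f_{i+1}}=C$. □

**Theorem 3** *(Characterisation of minimal equivalent MDPs.)*

**Proof:** For a history $\gamma$ ending in $s$, put $m(\gamma)=(s,\mu_\gamma)$, and let $M$ be the set of these pairs. In any equivalent MDP, $e(\gamma)$ determines $m(\gamma)$. Indeed $s=\tau(e(\gamma))$, and for feasible $\gamma\delta$, the value $R(\gamma\delta)$ is the reward of the e-state reached from $e(\gamma)$ along $\delta$. Thus $e(\gamma)\mapsto m(\gamma)$ maps the reachable e-states onto $M$. It follows that $|S'|\ge|M|$, with equality iff every e-state is reachable and this map is injective. That is the stated condition.

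The bound is attained by an MDP on $M$ itself. Start at $m(s_0)$, and give $m(\gamma)=(s,\mu_\gamma)$ the actions $A(s)$ and the reward $\mu_\gamma(\varepsilon)=R(\gamma)$. For each successor $t$ of $s$, let action $a$ lead to $m(\gamma t)$ with probability $\Pr(s,a,t)$. This is well defined because $\mu_{\gamma t}(\delta)=\mu_\gamma(t\delta)$, and it satisfies Definition 1 with $\tau$ the first projection. □

**Theorem 4** *(The translation is a blind minimal equivalent MDP.)*

**Proof:** Let $\gamma$ be a history ending in $s$, and let $q(\gamma)=\langle s,\phi\rangle$ be the pair reached along it. Extend $\gamma$ to an infinite feasible sequence and apply Theorem 2. The reward of $q(\gamma)$ is $\rho_\gamma(\varepsilon)$, and $\mathrm{RProg}(s,\phi)$ represents the restriction of $\rho_\gamma$ to $S^+$. The identification in Definition 5 therefore reads:
$$
q(\gamma)\text{ and }q(\gamma')\text{ are one e-state}
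\quad\text{iff}\quad
\gamma,\gamma'\text{ end in the same state and }\rho_\gamma=\rho_{\gamma'}. \tag{4}
$$

Since $\rho_{\gamma t}(\delta)=\rho_\gamma(t\delta)$, the right side of (4) is preserved when a successor $t$ is appended to both histories. The transitions thus do not depend on the choice of representative: from the e-state of $q(\gamma)$, action $a$ leads to that of $q(\gamma t)$ with probability $\Pr(s,a,t)$, and nowhere else. With $\tau(\langle s,\phi\rangle)=s$, this gives items 1–3 of Definition 1. Item 4 holds because $\rho_\gamma(\varepsilon)=R(\gamma)$.

Every progressed formula is a boolean combination of subformulae of the formulae in $\phi_0$, and there are finitely many such combinations up to logical equivalence. So the progressed specifications represent finitely many reward functions. There are also finitely many states and possible values of $R'$, so $D'$ is finite.

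Finally, all e-states are reachable by construction, and (4) gives blind minimality. It also shows that $\rho_\gamma$ depends only on $e(\gamma)$, as the source's notation $\rho(e)$ requires. □

**Theorem 5** *(The modified test needs no proviso.)*

**Proof:** Let $c_s$ be the word all of whose letters are $(\mathrm{true},s)$. All its positions satisfy the same formulae. On it, therefore, $\bigcirc g$ has the truth value of $g$, and $g\,\mathsf U\,h$ has that of $g\vee h$. Hence $c_s\models g$ iff $g^\circ$ is true in $s$.

Let $f$ be reward-normal, and let $w$ and $f_0,f_1,\dots$ be the word and the formulae produced along $\Gamma$ by the modified algorithm. Suppose that the flags before $i$ agree with $B_f$. Put $s=\Gamma_i$ and $u=w_0\cdots w_{i-1}(\mathrm{false},s)$. By (3), (2) and Lemma 1,
$$
\begin{aligned}
\Gamma(i)\notin B_f
&\iff uc_s\text{ covers }B_f\\
&\iff c_s\models\mathrm{Prog}((\mathrm{false},s),f_i)\\
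&\iff \mathrm{Rew}^\circ(s,f_i)\text{ is false}.
\end{aligned}
$$
By induction on $i$, all flags agree with $B_f$, which is Theorem 1(a). In particular $w$ covers $B_f$, so by (3) no $f_i$ is $\bot$. The proof of Theorem 1(b) needs only that $w$ covers $B_f$. The proofs of Theorems 2 and 4 depend on the reward test only through (a) and (b), so they apply unchanged. □
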